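# Minimax-Optimal Preference Aided Imitation Learning from Imperfect Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Demonstration datasets often mix a good demonstrator with many poor ones. Cao et al. (2024) reweight such data by a learned preference reward and bound the value gap to the best demonstrator. Their bound contains a quality error and a consistency error that need not vanish, and it gives no rate in the number of queries. We show that their estimator has an error floor, and we determine the optimal rate for the problem. Suppose that an unknown $m$ of the $n$ demonstrations come from a policy in a class $\Pi$, and that the rest are independent of them but otherwise arbitrary. With $K$ Bradley–Terry queries, at most $K$ rollouts and $L=\log(K|\Pi|)$, our algorithm has expected value gap of order at most

$$\frac1{1-\gamma}\cdot\frac{L}{m\log\big(1+\sqrt{KL/(nm)}\big)}\;\le\;\frac1{1-\gamma}\left(\frac Lm+\sqrt{\frac{nL}{mK}}\right).$$

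It uses no reward class and knows neither $m$ nor the dynamics. A lower bound matches the left-hand side, capped at $1/(1-\gamma)$, up to an absolute constant whenever $n\ge2m$ and $\log|\Pi|\gtrsim\log K$.

## 1. Introduction

Imitation learning (IL) is only as good as the behavior it copies. In practice, trajectories are often pooled from demonstrators of unequal skill, with no record of who produced what. When the best demonstrator is in the minority, the data alone cannot identify it. Pairwise preferences are a cheap source of the missing information.

PAIL (Cao et al., 2024) weights each demonstration by the exponential of its learned return and matches the weighted state-action distribution. Its main theorem bounds the gap to the best demonstrator, but leaves three difficulties. First, two of its error terms pull the temperature in opposite directions and need not vanish with more data. Second, its estimation error is an $\ell_1$ distance to an empirical distribution, which is vacuous for continuous distributions. Third, it does not say how many preferences suffice.

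This paper resolves all three with a different estimator, **Co**verage and **P**reference **A**ided **I**mitation **L**earning (CoPAIL). CoPAIL first builds, without any query, a mixture of policies that covers every demonstrator in the policy class. It then augments the data with rollouts of this mixture and spends its queries on them. Finally, it reweights the rollouts by action likelihoods, so that lucky trajectories receive no extra weight.

If the best demonstrator supplies a fraction $\alpha=m/n$ of the data, a normalized gap of $\epsilon$ is reached with

$$m=O(L/\epsilon)\ \text{ good demonstrations}\qquad\text{and}\qquad K=O\big(L/(\alpha\epsilon^2)\big)\ \text{ queries}.$$

Only the second requirement depends on the amount of poor data. We also prove that the joint rate in $(n,m,K,|\Pi|)$ is minimax optimal, and that no comparable guarantee is possible if only the original demonstrations are queried.

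## 2. Related Work

**Imitation learning from imperfection.** Earlier methods use confidence labels (Wu et al., 2019), rankings (Brown et al., 2019), or identifiability conditions on the demonstrators (Pan et al., 2026). Hong et al. (2023) study exponential return weighting and observe that it is biased in stochastic environments. For clean data, Foster et al. (2024) prove horizon-free bounds for behavior cloning, and Chen et al. (2025) prove fast coverage rates for maximum likelihood. Our setting combines a mostly untrusted dataset with a little trusted feedback. It is a sequential analogue of the semi-verified model of Charikar et al. (2017).

**Imitation learning with preferences.** The closest work is Cao et al. (2024). Saha & Das (2026) extend PAIL empirically and bound the sensitivity of its discriminator loss to score errors, which is not a bound on policy value. The guarantees of Zhu et al. (2023), Sekhari et al. (2023) and Zhan et al. (2024) for learning from preferences assume a realizable class of rewards or preference functions. Appendix A gives a fuller comparison.

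## 3. Preliminaries

**Markov decision process.** Consider a discounted MDP $\langle\mathcal S,\mathcal A,\mathcal P,r,\gamma,\rho_0\rangle$ on standard Borel spaces, with $r\in[0,1]$. Let $d^\pi$ and $d^\tau$ be the normalized discounted state-action distributions of a policy and of a trajectory. Write $J(\pi)=(1-\gamma)V^\pi=\mathbb E_{d^\pi}[r]$.

A *prefix* is a trajectory cut after step $T$, where $T$ is drawn independently with $\Pr(T=t)=(1-\gamma)\gamma^t$. Let $P^\pi$ be the law of a prefix under $\pi$, and set $R(\tau)=r(s_T,a_T)$. Then $\mathbb E_{P^\pi}[R]=J(\pi)$.

**Policy class.** The learner has a finite class $\Pi$ of possibly stochastic policies. Let $p_\pi(\tau)=\prod_{t\le T}\pi(a_t\mid s_t)$, where action densities are taken with respect to the average of the policies in $\Pi$. For a fully supported distribution $q$ on $\Pi$, define

$$P^q=\sum_\pi q(\pi)P^\pi,\qquad w_q^\pi(\tau)=\frac{p_\pi(\tau)}{\sum_{\pi'}q(\pi')p_{\pi'}(\tau)},$$

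with $0/0=1$. These ratios do not involve the dynamics, and they satisfy

$$\sum_\pi q(\pi)w^\pi_q(\tau)=1,\qquad \mathbb E_{P^q}[w_q^\pi f]=\mathbb E_{P^\pi}[f]\quad\text{for bounded }f.\tag{1}$$

**Imperfect demonstrations.** We use the following data model.

**Assumption 3.1.** *The dataset $\mathcal D^d$ has $n$ trajectories. An unknown subset $\mathcal D^h$ of $m\ge1$ of them are independent rollouts of a policy $\pi^h$. The remainder $\mathcal D^l$ is independent of $\mathcal D^h$ and otherwise arbitrary.*

This includes the setting of Cao et al. with independently sampled trajectories, where $\pi^h$ is the best demonstrator. We allow $\pi^h\notin\Pi$ and put $\epsilon_{\rm APP}=\min_{\pi\in\Pi}\mathrm{TV}(P^{\pi^h},P^\pi)$.

**Preferences.** A query presents two segments $\sigma,\sigma'$ of demonstrations or of the learner's own rollouts. Independently for each query, the teacher prefers $\sigma$ with the Bradley–Terry probability

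$$\frac{\exp\sum_{(s,a)\in\sigma}r(s,a)}{\exp\sum_{(s,a)\in\sigma}r(s,a)+\exp\sum_{(s,a)\in\sigma'}r(s,a)}.$$

Rewards are never observed. The query budget is $K\ge12$, and we write

$$L=\log(K|\Pi|),\qquad z=\sqrt{\frac{KL}{nm}},\qquad \Delta=\frac{L}{m\log(1+z)}.$$

Since $z/(1+z)\le\log(1+z)\le z$,

$$\sqrt{\frac{nL}{mK}}\le\Delta\le\frac Lm+\sqrt{\frac{nL}{mK}}.\tag{2}$$

## 4. Method

Section 4.1 shows what reweighting the original demonstrations can and cannot achieve. Section 4.2 constructs the covering mixture. Section 4.3 adds augmentation and states the main theorem. All proofs are in Appendix B.

### 4.1. Limits of Reweighting the Imperfect Demonstrations

Given a learned return $r^p(\tau)$, PAIL sets $\rho(\tau)\propto e^{r^p(\tau)/\beta}$ and $d_\rho=\sum_\tau\rho(\tau)d^\tau$. Suppose that $\hat\pi$ minimizes $\|d^\pi-d_\rho\|_1$ up to $\epsilon_{\rm OPT}$. Suppose also that the empirical distribution of $\mathcal D^h$ satisfies $\|d^{\pi^h}-d^{\mathcal D^h}\|_1\le\epsilon_{\rm EST}$. Theorem 4.3 of Cao et al. then states that

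$$J(\pi^h)-J(\hat\pi)\le\underbrace{4|\mathcal D^l|\,e^{-(r^h_{\max}-r^l_{\max})/\beta}}_{\text{quality error}}+\underbrace{4\big(e^{(r^h_{\max}-r^h_{\min})/\beta}-1\big)}_{\text{consistency error}}+2\epsilon_{\rm EST}+\epsilon_{\rm OPT},\tag{3}$$

where $r^h_{\max},r^h_{\min},r^l_{\max}$ are the extreme learned returns in $\mathcal D^h$ and $\mathcal D^l$.

**Proposition 4.1.**

*(a) There is a three-state MDP with two equally represented demonstrators in which $\epsilon_{\rm EST}\to0$, yet exact $\ell_1$ matching has $\liminf_{n\to\infty}[J(\pi^h)-J(\hat\pi)]\ge1/16$ almost surely. This holds for all weights that are equal on trajectories of equal true return. In particular, it holds for PAIL's weights with the true reward and any $\beta$.*

*(b) Fix $n$ and any learner that queries only the original demonstrations. It may know the dynamics and make unlimited queries. There is an instance with $|\Pi|=2$ and three equally likely demonstrators, the best of which is $\pi^h\in\Pi$, on which $\mathbb E[J(\pi^h)-J(\hat\pi)]\ge1/9$.*

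By part (a), a sharper analysis cannot remove the first two terms of (3). The weights have to change.

A partial repair follows from the standard principle of pessimism (e.g., Jin et al., 2021). Let $\bar R(\tau)=\mathbb E_{d^\tau}[r]$ and $\hat R(\tau)=(1-\gamma)r^p(\tau)$. Let $\epsilon_{\rm PREF}$ be the maximum minus the minimum of $\hat R-\bar R$ over $\mathcal D^d$.

**Proposition 4.2.** *If $(\hat\pi,\hat\rho)$ maximizes $\mathbb E_\rho[\hat R]-\frac12\|d^\pi-d_\rho\|_1$ up to $\epsilon_{\rm OPT}$ over all policies and all distributions on $\mathcal D^d$, then*

$$J(\pi^h)-J(\hat\pi)\le\epsilon_{\rm PREF}+\epsilon_{\rm EST}+\epsilon_{\rm OPT}.$$

This removes the error floor, but it retains $\epsilon_{\rm EST}$ and needs an accurate score for every demonstration. By Proposition 4.1(b), a bound that is independent of the size of the state space requires queries on new trajectories. We next decide where to collect them.

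### 4.2. Covering the Imperfect Demonstrations

Cut each demonstration to a prefix, and shuffle the prefixes uniformly into the order $\tau_{(1)},\dots,\tau_{(n)}$. Starting from the uniform distribution $q_0$ on $\Pi$, set

$$q_t(\pi)=q_{t-1}(\pi)\,\frac{1+\eta\,w^\pi_{q_{t-1}}(\tau_{(t)})}{1+\eta},\qquad \bar q=\frac1{n+1}\sum_{t=0}^nq_t.\tag{4}$$

By (1), each $q_t$ is a distribution. The recursion is Soft-Bayes (Orseau et al., 2017). We use it to cover an unknown minority of the data.

**Theorem 4.3.** *Under Assumption 3.1, for every $\eta>0$ and every $\pi\in\Pi$,*

$$\mathbb E\ \mathbb E_{\tau\sim P^{\pi^h}}\log\big(1+\eta\,w^\pi_{\bar q}(\tau)\big)\le\frac{\log|\Pi|+(n+1)\eta}{m+1}.\tag{5}$$

*For $\eta=L/n$, the right-hand side is at most $2L/m$.*

To interpret this, take $\pi=\pi^h\in\Pi$ and $\eta=L/n$. The ratio $w^{\pi^h}_{\bar q}$ exceeds $n/L$ only on a set of expected mass $O(L/m)$. Truncated at $n/L$, it has mean $O(n/m)$. Thus, outside a small exceptional set, $\bar q$ covers $\pi^h$ on average as well as a mixture giving it weight $m/n$. This holds even if no mixture over $\Pi$ resembles the dataset as a whole.

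### 4.3. Demonstration Augmentation and Reweighting

We draw $N$ new prefixes from $P^{\bar q}$ and score each against a fixed reference prefix $\tau_0$. To score $\tau$, compare its last step with the last step of $\tau_0$ repeatedly, until both answers have appeared. If the initial run of equal answers has length $\kappa$, set

$$Y=2\pm\sum_{i=1}^{\kappa}\frac1i,\tag{6}$$

with the plus sign when that run favors $\tau$. Then $\mathbb E[Y\mid\tau,\tau_0]=2+R(\tau)-R(\tau_0)$. This is inverse binomial sampling (DeGroot, 1959; van Opheusden et al., 2020). Aiyer & Shao (2026) use a related unbiased estimator for ranking.

Each candidate policy is evaluated by reweighting the new prefixes:

$$F(\pi,\lambda)=\frac1N\sum_{j=1}^N\frac{w^\pi_{\bar q}(\tau_j)}{1+\lambda w^\pi_{\bar q}(\tau_j)}\,Y_j-\frac{32L}{\lambda N}.\tag{7}$$

Such shrunken weights and their one-sided analysis come from bandit and off-policy learning (Neu, 2015; Metelli et al., 2021; Gabbianelli et al., 2024).

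**Algorithm 1: CoPAIL**

*Input:* demonstrations $\mathcal D^d$, class $\Pi$, budget $K$.

1. Set $\eta=L/n$, $N=\lfloor K/12\rfloor$ and $\Lambda=\{1,\frac12,\frac14,\dots\}\cap[\frac1N,1]$.
2. Compute $\bar q$ by (4), and set $\tau_0=\tau_{(1)}$.
3. Roll out independent prefixes $\tau_1,\dots,\tau_N\sim P^{\bar q}$.
4. Compute $Y_1,\dots,Y_N$ by (6). If the $K$ queries run out first, return any policy in $\Pi$.
5. Find $(\hat\pi,\hat\lambda)$ maximizing $F$ over $\Pi\times\Lambda$ up to $\epsilon_{\rm OPT}$, and return $\hat\pi$.

**Theorem 4.4 (Main theorem).** *Under Assumption 3.1, CoPAIL uses at most $K$ queries and at most $K$ rollouts. For an absolute constant $C$,*

$$\mathbb E\big[V^{\pi^h}-V^{\hat\pi}\big]\le\frac{C}{1-\gamma}\cdot\frac{L}{m\log\big(1+\sqrt{KL/(nm)}\big)}+\frac{4\epsilon_{\rm APP}+\epsilon_{\rm OPT}}{1-\gamma}.\tag{8}$$

*In particular,*

$$\mathbb E\big[V^{\pi^h}-V^{\hat\pi}\big]\le\underbrace{\frac{C}{1-\gamma}\cdot\frac Lm}_{\text{coverage error}}+\underbrace{\frac{C}{1-\gamma}\sqrt{\frac{nL}{mK}}}_{\text{query error}}+\frac{4\epsilon_{\rm APP}+\epsilon_{\rm OPT}}{1-\gamma}.$$

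The quality error, the consistency error and $\epsilon_{\rm EST}$ are all absent, and there is no temperature to tune. The coverage error decays as $1/m$ even for stochastic demonstrators, and it does not depend on $n$. The approximation error is not amplified by $n/m$. Since the algorithm does not use $m$, the same output competes with every demonstrator, each at the rate given by its own share of the data.

The proof uses only (1), the facts $R\in[0,1]$ and $\mathbb E_{P^\pi}[R]=J(\pi)$, and Bradley–Terry comparisons of $R$. It therefore also bounds the gap in $J$ for episodic problems of any horizon in which the teacher compares whole episodes by returns in $[0,1]$.

**Corollary 4.5.**

*(a) In a finite MDP, one can choose $\Pi$ so that $\epsilon_{\rm APP}\le1/K$ for every stationary $\pi^h$ and $L=O\big(|\mathcal S||\mathcal A|\log\frac{K|\mathcal A|}{1-\gamma}\big)$.*

*(b) Suppose the demonstration prefixes are i.i.d. from any law $\mu$, and $\pi\in\Pi$ satisfies $P^\pi\le B\mu$. Then (8) holds with $\pi$ in place of $\pi^h$, with $m=n/B$ and $\epsilon_{\rm APP}=0$.*

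By part (a), finite MDPs need no realizability assumption. In part (b), $\pi$ need not be a demonstrator and may be better than all of them.

## 5. Lower Bounds

We ask two questions. **Q1:** Can any learner improve on (8)? **Q2:** Does it help to have free interaction, or to know that all demonstrations are true rollouts?

**Theorem 5.1.** *There are absolute constants $c,C_0>0$ with the following property. Let $\gamma\in[0,1)$, $n\ge2m$, $K\ge12$, and let $Q$ be an integer with $\log Q\ge C_0\log K$. For each part below, there are known finite dynamics and a class $\Pi$ of $Q$ deterministic policies such that every learner suffers the stated gap on some instance satisfying Assumption 3.1 with $\pi^h\in\Pi$. The learner may output a policy outside $\Pi$.*

*(a) With $K$ queries and $K$ rollouts,*

$$\mathbb E[V^{\pi^h}-V^{\hat\pi}]\ge\frac c{1-\gamma}\min\{1,\Delta\}.$$

*(b) With $K$ queries and unlimited rollouts,*

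$$\mathbb E[V^{\pi^h}-V^{\hat\pi}]\ge\frac c{1-\gamma}\min\left\{1,\ \frac{L}{m\log K}+\sqrt{\frac{nL}{mK}}\right\}.$$

*In (b), the demonstrations are independent rollouts of stationary policies, and $\pi^h$ is the best of these policies.*

Part (a) answers **Q1**: in this range the minimax gap is $\Theta\big(\min\{1,\Delta\}/(1-\gamma)\big)$. Part (b) answers **Q2**. When preferences are limited, meaning $KL\le nm$, these advantages gain only a constant factor in the worst case. For larger budgets they gain at most a factor $O(\log K)$.

## 6. Discussion and Future Work

We replaced the bound (3) by a minimax-optimal rate in the numbers of demonstrations and preferences. In the optimal procedure, demonstrations determine where to explore, and preferences on the explored trajectories determine what to imitate. Proposition 4.1(b) also gives a theoretical reason for the augmentation step that Cao et al. introduced on empirical grounds.

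The result has limitations. It is a bound in expectation, and CoPAIL enumerates $\Pi$, so we make no claim of computational efficiency. The teacher must follow the Bradley–Terry model with a known scale and answer repeated queries independently. We do not determine the optimal rate when $\mathcal D^l$ is chosen after seeing $\mathcal D^h$, and we do not close the $\log K$ factor in the stronger model of Theorem 5.1(b).

## A. Contributions over Existing Work

### A.1. Compared to PAIL

Inequality (3) is deterministic and holds for any learned reward, but it has no rate. Proposition 4.2 stays in that deterministic framework. Theorem 4.4 bounds the same gap for a different estimator, and some change of estimator is forced by Proposition 4.1. To obtain a rate, it assumes independent sampling and that the Bradley–Terry model fitted by PAIL is correct.

### A.2. Compared to Coverage Bounds

The main theorem of Chen et al. (2025) assumes that the whole data distribution is realizable, and their guarantees concern coverage of that distribution. Here most of the data may be unrelated to $\Pi$, so covering all of it can be impossible. Theorem 4.3 covers a hidden minority and has no approximation term for the rest.

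The telescoping inequality in its proof is from Orseau et al. (2017), and the extra-sample argument adapts the leave-one-out conversion of Helmbold & Warmuth (1995). The step specific to our setting is that every summand is nonnegative. The unknown poor demonstrations can therefore be dropped from the analysis, and exchangeability is needed only among the good ones.

### A.3. Compared to Preference-Based RL

The offline bounds of Zhu et al. (2023) and Zhan et al. (2024) depend on a reward class and on a coverage coefficient of the comparison data. CoPAIL needs no reward class, and it constructs the required coverage from unlabeled demonstrations.

## B. Proof

Several proofs use a *one-decision MDP* with a finite context set $\mathcal X$, actions $\mathbb Z_M$ and a parameter $p\in(0,1]$. With probability $p$ the initial state is uniform on $\mathcal X$. Otherwise it is an absorbing state $\circ$ with reward zero. Action $a$ at $x$ leads to an absorbing state $(x,a)$, and the reward is $r(x,a)$ at that step and at every later step. Absorbing states have a single action. Hence, for every $\gamma$,

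$$J(\pi)=\frac p{|\mathcal X|}\sum_{x,a}\pi(a\mid x)\,r(x,a).$$

We call $(x,a)$ a *cell*. A query touches at most two cells, and a learner who is told their rewards can simulate the answer. In the lower bounds we grant the learner these rewards.

### B.1. Proof of Proposition 4.1

*(a)* Let $\gamma=1/2$. From the initial state, actions $a_1$ and $a_2$ reach an absorbing state of reward 1 with probabilities $3/4$ and $1/4$. Otherwise they reach an absorbing state of reward 0. The initial state has reward 0. Half of the demonstrations come from $\pi^h$, which plays $a_1$, and the other half play $a_2$. By the law of large numbers, $\epsilon_{\rm EST}\to0$.

A policy playing $a_1$ with probability $y$ has $J=1/8+y/4$. Let $y_\rho$ be the total weight of trajectories playing $a_1$, and let $v_\rho$ be that of successful trajectories. Then

$$\|d^\pi-d_\rho\|_1=|y-y_\rho|+|1/4+y/2-v_\rho|.$$

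The second term is $\frac12$-Lipschitz in $y$, so the unique minimizer is $y=y_\rho$.

Now $y_\rho$ is a convex combination of the frequencies of $a_1$ among successes and among failures. These tend to $3/4$ and $1/4$. The gap $(1-y_\rho)/4$ therefore has lower limit at least $1/16$.

*(b)* Take a one-decision MDP with $p=1$, $M=2$ and $|\mathcal X|=D$. Let $\Pi$ consist of the two constant policies. The demonstrators are these two policies and a uniformly random map $f:\mathcal X\to\{0,1\}$. Draw a uniform bit $b$, and then draw independent Bernoulli rewards with the following means.

| | $r(x,b)$ | $r(x,1-b)$ |
|---|---|---|
| $f(x)=b$ | $1/4$ | $0$ |
| $f(x)=1-b$ | $1$ | $3/4$ |

The policies $b$, $f$ and $1-b$ have expected values $5/8$, $1/2$ and $3/8$. For one demonstration, each action has probability $1/2$, and

$$\Pr(a=b,\,r=1)=\tfrac13\cdot\tfrac58+\tfrac16\cdot\tfrac14=\tfrac14,\qquad \Pr(a=1-b,\,r=1)=\tfrac13\cdot\tfrac38+\tfrac16\cdot\tfrac34=\tfrac14.$$

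The $n$ contexts are distinct with probability at least $1-n^2/D$. On that event, the demonstrations and their rewards are independent of $b$, so both actions have posterior mean reward $1/2$ at every unseen context. The average gap to policy $b$ is thus at least $1/8-(n+n^2)/D$.

As $D\to\infty$, policy $b$ is the best demonstrator with probability tending to one. Discarding the other instances and averaging proves the claim. ∎

### B.2. Proof of Proposition 4.2

For distributions $d,d'$ we have $|\mathbb E_d[r]-\mathbb E_{d'}[r]|\le\frac12\|d-d'\|_1$. Let $e_+=\max_{\mathcal D^d}(\hat R-\bar R)$, and let $\rho^h$ be uniform on $\mathcal D^h$. Comparing $(\hat\pi,\hat\rho)$ with $(\pi^h,\rho^h)$ gives

$$\begin{aligned}J(\hat\pi)&\ge\mathbb E_{\hat\rho}[\hat R]-\tfrac12\|d^{\hat\pi}-d_{\hat\rho}\|_1-e_+\\&\ge\mathbb E_{\rho^h}[\hat R]-\tfrac12\epsilon_{\rm EST}-\epsilon_{\rm OPT}-e_+\\&\ge\mathbb E_{\rho^h}[\bar R]-\tfrac12\epsilon_{\rm EST}-\epsilon_{\rm OPT}-\epsilon_{\rm PREF}.\end{aligned}$$

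Finally, $\mathbb E_{\rho^h}[\bar R]\ge J(\pi^h)-\frac12\epsilon_{\rm EST}$. ∎

### B.3. Proof of Theorem 4.3

Add an independent prefix $\tau_*\sim P^{\pi^h}$ to the data. Shuffle all $n+1$ prefixes uniformly and run the recursion (4) on them. For each prefix $\tau_i$, let $g_i=\log(1+\eta w_q^\pi(\tau_i))\ge0$, where $q$ is the iterate just before $\tau_i$ is processed.

The final weight of $\pi$ equals $|\Pi|^{-1}(1+\eta)^{-(n+1)}\exp\sum_ig_i$, and it is at most one. Therefore

$$\sum_ig_i\le\log|\Pi|+(n+1)\eta.$$

Given the other prefixes, the $m+1$ prefixes from $\pi^h$ are i.i.d. Since the order is uniform, their terms $g_i$ have equal expectations. Dropping all other terms gives

$$\mathbb E[g_*]\le\frac{\log|\Pi|+(n+1)\eta}{m+1}.$$

Deleting $\tau_*$ leaves a uniform ordering of the original prefixes. The number of prefixes preceding $\tau_*$ is uniform on $\{0,\dots,n\}$, and it is independent of that ordering and of all the prefixes. With $q_t$ denoting the iterates on the original data, it follows that

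$$\mathbb E[g_*]=\frac1{n+1}\sum_{t=0}^n\mathbb E\ \mathbb E_{\tau\sim P^{\pi^h}}\log\big(1+\eta w^\pi_{q_t}(\tau)\big).$$

For $a\ge0$, the map $v\mapsto\log(1+a/v)$ is convex on $(0,\infty)$. Hence the integrand is convex in $q_t$; it is constant if all $p_{\pi'}(\tau)$ vanish. Jensen's inequality gives (5). This argument is also valid for $m=0$.

The last claim follows from $(n+1)/(m+1)\le n/m$. ∎

### B.4. Proof of Theorem 4.4

In Steps 1–3 we analyze the algorithm without its cap on queries.

**Step 1: the scores.** Fix $\tau$ and $\tau_0$. Let $v$ be the probability that the teacher favors $\tau$, and put $Z=Y-2$. The initial run favors $\tau$ and has length at least $i$ with probability $v^i$. It favors $\tau_0$ and has length at least $i$ with probability $(1-v)^i$. Thus

$$\mathbb E Z=\sum_{i\ge1}\frac{v^i-(1-v)^i}{i}=\log\frac v{1-v}=R(\tau)-R(\tau_0),$$

and $u(\tau):=\mathbb E[Y\mid\tau,\tau_0]$ lies in $[1,3]$.

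Similarly, $\mathbb E\kappa=\frac v{1-v}+\frac{1-v}v\le e+e^{-1}$. Since $\sum_{i\le\kappa}1/i\le\log(2\kappa+1)$, we get

$$\mathbb Ee^{|Z|}\le1+2(e+e^{-1})<e^2.$$

Jensen's inequality then gives $\mathbb Ee^{|Y|/4}\le e$. For $0\le s\le1/4$, the power series shows that $e^{sy}\le1+sy+16s^2(e^{|y|/4}-1)$. Hence

$$\mathbb E[e^{sY}\mid\tau,\tau_0]\le1+s\,u(\tau)+32s^2.\tag{9}$$

**Step 2: pessimism.** Condition on $\bar q$ and $\tau_0$, and define $U(\pi)=\mathbb E_{P^\pi}[u]=2+J(\pi)-R(\tau_0)$. Fix $(\pi,\lambda)$, and write $w=w^\pi_{\bar q}$ and $\omega=w/(1+\lambda w)$.

Since $w-\omega=\lambda\omega w\ge\lambda\omega^2$ and $u\ge1$, we have $\omega u+\lambda\omega^2\le wu$. Apply (9) with $s=\lambda\omega/32\le1/32$, and then use (1):

$$\mathbb E\,e^{\lambda\omega Y/32}\le1+\frac\lambda{32}\,\mathbb E_{P^{\bar q}}[\omega u+\lambda\omega^2]\le1+\frac{\lambda}{32}U(\pi)\le e^{\lambda U(\pi)/32}.$$

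Let $X_{\pi,\lambda}=F(\pi,\lambda)-U(\pi)$. The $N$ samples are independent, so $\mathbb E\exp(\lambda NX_{\pi,\lambda}/32)\le e^{-L}$. Using $y_+\le e^{ay}/a$ for $a>0$, together with $\sum_{\lambda\in\Lambda}1/\lambda\le2N$, we obtain

$$\mathbb E\max_{\pi,\lambda}(X_{\pi,\lambda})_+\le\sum_{\pi,\lambda}\frac{32e^{-L}}{\lambda N}\le\frac{64}K.\tag{10}$$

**Step 3: the comparator.** Let $\pi^\circ\in\Pi$ attain $\epsilon_{\rm APP}$. Write $w=w^{\pi^\circ}_{\bar q}$ and $\phi(y)=y/(1+y)$. Fix $\lambda\in\Lambda$. By (1), conditionally on $\bar q$ and $\tau_0$,

$$\mathbb EF(\pi^\circ,\lambda)=\mathbb E_{P^{\pi^\circ}}\Big[\frac u{1+\lambda w}\Big]-\frac{32L}{\lambda N}\ge U(\pi^\circ)-3\,\mathbb E_{P^{\pi^\circ}}[\phi(\lambda w)]-\frac{32L}{\lambda N}.$$

The selection rule gives

$$U(\hat\pi)\ge F(\pi^\circ,\lambda)-\epsilon_{\rm OPT}-\max_{\pi,\lambda'}(X_{\pi,\lambda'})_+.$$

Both $R$ and $\phi(\lambda w)$ lie in $[0,1]$. Replacing $P^{\pi^\circ}$ by $P^{\pi^h}$ therefore changes each of their means by at most $\epsilon_{\rm APP}$.

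Next, we have the pointwise bound

$$\phi(\lambda w)\le\min\{1,\lambda w\}\le\frac{\log(1+\eta w)}{\log(1+\eta/\lambda)}.$$

The second inequality follows from monotonicity of the logarithm when $\lambda w\ge1$, and from its concavity when $\lambda w\le1$. Combining these bounds with (10), averaging over the data, and applying Theorem 4.3 gives

$$\mathbb E[J(\pi^h)-J(\hat\pi)]\le\frac{6L}{m\log(1+\eta/\lambda)}+\frac{32L}{\lambda N}+\frac{64}K+4\epsilon_{\rm APP}+\epsilon_{\rm OPT}.\tag{11}$$

**Step 4: the budget.** Group the potential answers for each rollout into consecutive disjoint pairs. Its scoring ends no later than the first pair with two different answers. Each pair has this property with conditional probability $2v(1-v)\ge2e/(1+e)^2>1/3$.

By stochastic domination and the Chernoff bound, more than $12N$ queries are needed with probability at most

$$\Pr\big(\mathrm{Bin}(6N,\tfrac13)<N\big)\le e^{-N/4}\le\frac4N\le\frac{96}K,$$

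where we used $N\ge K/24$. Since $12N\le K$ and $J\in[0,1]$, the cap adds at most $96/K$ to (11).

**Step 5: the choice of $\lambda$.** If $\Delta>1/48$, then (8) is trivial for $C\ge48$. Otherwise, put $\lambda_*=\eta/z=\sqrt{mL/(nK)}$. By (2),

$$\lambda_*\le\Delta,\qquad \frac{L}{\lambda_*K}\le\Delta,\qquad\frac1K\le\Delta^2.$$

Thus $\lambda_*N\ge L/(24\Delta)\ge2$, and $\Lambda$ contains some $\lambda\in(\lambda_*/2,\lambda_*]$. For this $\lambda$, the first two terms of (11) are at most $6\Delta$ and $1536\Delta$. Also $160/K\le4\Delta$. Dividing by $1-\gamma$ proves (8), and the second bound follows from (2). ∎

### B.5. Proof of Corollary 4.5

*(a)* Let $\Pi$ consist of the policies whose action probabilities are multiples of $1/b$, where $b=\lceil K|\mathcal A|/(1-\gamma)\rceil$. Then $|\Pi|\le(b+1)^{|\mathcal S||\mathcal A|}$. Some member of $\Pi$ is within total variation $|\mathcal A|/b$ of $\pi^h$ at every state. Coupling the two policies step by step gives $\epsilon_{\rm APP}\le\mathbb E[T+1]\,|\mathcal A|/b\le1/K$.

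*(b)* Write $\mu=B^{-1}P^\pi+(1-B^{-1})\mu'$ for a probability measure $\mu'$. Conditionally on the component labels, the proof of (5) applies with $m'\sim\mathrm{Bin}(n,1/B)$ prefixes from $P^\pi$. Since $\mathbb E[1/(m'+1)]\le B/(n+1)$, the left-hand side of (5) is at most $2BL/n$. Section B.4 uses the data only through this bound and the inequality $m\le n$, so it applies with $m=n/B$. ∎

### B.6. Proof of Theorem 5.1

Put $\ell=\log Q$. We take $C_0$ large, so that $Q$ exceeds any required absolute constant and $\ell\le L\le2\ell$. We use one-decision MDPs with $|\mathcal X|=Q$, and $\Pi$ is a random code. The argument combines the standard Johnson and Fano inequalities with a stopping rule that handles adaptive queries.

We use the following Chernoff bound. A sum of independent indicators with mean at most $t/6$ is at least $t$ with probability at most $2^{-t}$.

**Lemma B.1.** *Let $M\ge2$ and $k\ge1$ be integers at most $Q^{1/10}$, and let $t=\lceil6k/M+2\ell\rceil$. There is a class $\Pi$ of $Q$ maps $\theta:\mathcal X\to\mathbb Z_M$ such that:*

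*(i) any two maps agree on at most $0.55Q$ contexts;*

*(ii) for every set of at most $k$ cells, at most $Q^{1/4}$ maps $\theta$ have $t$ or more of their cells $(x,\theta(x))$ in that set.*

*Proof.* Choose all values independently and uniformly. By Hoeffding's inequality, (i) fails with probability at most $Q^2e^{-Q/200}$.

Fix a set of at most $k$ cells. The number of cells of one map in this set is a sum of independent indicators, one for each context, with mean at most $k/M$. It reaches $t$ with probability at most $2^{-t}\le Q^{-4/3}$. The probability that at least $b=\lceil Q^{1/4}\rceil$ maps reach $t$ is therefore at most $(Q\cdot Q^{-4/3})^b=Q^{-b/3}$.

There are at most $(QM+1)^k\le Q^{2k}$ such sets. The total failure probability is below one for large $Q$. ∎

**Lemma B.2.** *Take $\Pi$ from Lemma B.1, and let $\epsilon\in[Q^{-1/10},1/2]$ satisfy $\epsilon^2t\le\ell/80$. Draw $\theta$ uniformly from $\Pi$, and then draw independent rewards*

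$$r(x,a)\sim\mathrm{Ber}\big(\tfrac12+\epsilon\,\mathbb I[a=\theta(x)]\big).$$

*Suppose that, given $\theta$, the dataset is independent of $r$ and has law $\mu_\theta$. Suppose also that $\mathrm{KL}(\mu_\theta\|\mu_0)\le\ell/20$ for all $\theta$ and a fixed law $\mu_0$. Then every learner whose queries touch at most $k$ distinct cells has*

$$\mathbb E[J(\theta)-J(\hat\pi)]\ge p\epsilon/11.$$

*Proof.* Define the agreement $A(\hat\pi,\theta)=Q^{-1}\sum_x\hat\pi(\theta(x)\mid x)$. It is the inner product of $\hat\pi$ with the indicator of the cells of $\theta$, under $\langle f,f'\rangle=Q^{-1}\sum_{x,a}f(x,a)f'(x,a)$. In this inner product $\|\hat\pi\|\le1$. If $b$ maps have agreement at least $0.8$ with $\hat\pi$, then Cauchy–Schwarz and (i) give

$$0.8b\le\sqrt{b+0.55b^2},$$

so $b\le11$.

Call a newly touched cell of the form $(x,\theta(x))$ a *hit*. Let $E$ be the event that there are at least $t$ hits or that $A(\hat\pi,\theta)\ge0.8$. The transcript consists of the data, the rollouts, the revealed rewards and the learner's randomness. Consider three joint laws of $\theta$ and the transcript:

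- $\mathbb P$ is the true law.
- $\mathbb P'$ is the same, except that every new cell after the $t$-th hit has a $\mathrm{Ber}(1/2)$ reward.
- $\mathbb P_0$ has data law $\mu_0$ and $\mathrm{Ber}(1/2)$ rewards everywhere, so the transcript is independent of $\theta$.

The first two laws agree until the $t$-th hit, so $\mathbb P(E)=\mathbb P'(E)$. By (ii) and the bound $b\le11$,

$$\mathbb P_0(E)\le(Q^{1/4}+11)/Q\le Q^{-1/2}.$$

Rollouts have the same conditional law under $\mathbb P'$ and $\mathbb P_0$, and $\mathrm{KL}(\mathrm{Ber}(\frac12+\epsilon)\|\mathrm{Ber}(\frac12))\le4\epsilon^2$. The chain rule therefore gives

$$\mathrm{KL}(\mathbb P'\|\mathbb P_0)\le\ell/20+4\epsilon^2t\le\ell/10.$$

Data processing applied to $E$ yields $\mathbb P'(E)\cdot\ell/2\le\ell/10+\log2$. Hence $\mathbb P(E)\le1/2$, and $\mathbb E\,A(\hat\pi,\theta)\le0.9$.

Given $\theta$ and the transcript, the untouched rewards keep their prior law. It follows that

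$$\mathbb EJ(\hat\pi)\le p\big(\tfrac12+0.9\epsilon+k/Q\big),\qquad\mathbb EJ(\theta)=p\big(\tfrac12+\epsilon\big).$$

Since $k/Q\le\epsilon/110$ for large $Q$, the lemma follows. ∎

We apply Lemma B.2 three times, always with $\pi^h=\theta$.

**Construction 1: the query error.** Set

$$p=1,\qquad k=2K,\qquad M=\min\{\lfloor n/m\rfloor,K\},\qquad\epsilon^2=\frac{\ell}{80t}.$$

Since $2\ell\le t\le12K/M+3\ell$, we have $\epsilon\le1/2$ and

$$\epsilon^2\ge\frac1{1200}\min\Big\{1,\frac{\ell M}K\Big\}\ge\frac1{4800}\min\Big\{1,\frac{nL}{mK}\Big\}.$$

The size conditions in both lemmas hold because $K\le Q^{1/C_0}$.

Draw labels $c_1,\dots,c_n$ independently and uniformly from $\mathbb Z_M$, conditioned on at least $m$ of them being zero. Demonstration $i$ is a rollout of the policy $x\mapsto\theta(x)+c_i$. Without the conditioning, the data are i.i.d. uniform cells. Call that law $\mu_0$.

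A binomial variable is at least the floor of its mean with probability at least $1/2$ (Kaas & Buhrman, 1980). Since $m\le n/M$, we get $\mu_\theta\le2\mu_0$. Thus $\mathrm{KL}(\mu_\theta\|\mu_0)\le\log2\le\ell/20$. Lemma B.2 gives an average gap of order $\min\{1,\sqrt{nL/(mK)}\}$.

**Construction 2: the coverage error with free rollouts.** Set

$$p=\frac1{40}\min\Big\{1,\frac{L}{m\log K}\Big\},\qquad k=2K,\qquad M=K,\qquad\epsilon=\frac1{30}.$$

Then $t\le9\ell$, so $\epsilon^2t\le\ell/80$. The data consist of $m$ rollouts of $\theta$ and $n-m$ rollouts of the uniform policy. Under $\mu_0$, all $n$ rollouts use the uniform policy. Then

$$\mathrm{KL}(\mu_\theta\|\mu_0)=mp\log M\le L/40\le\ell/20.$$

Lemma B.2 gives an average gap of order $\min\{1,L/(m\log K)\}$.

**Proof of (b).** In either construction, let $\pi'$ be a demonstrator other than $\theta$. Given $\theta$, the quantity $(J(\theta)-J(\pi'))/p$ is an average of $Q$ independent variables in $[-1,1]$ with mean at least $\epsilon/2$. By Hoeffding's inequality, $\theta$ fails to be the best demonstrator with probability at most $Me^{-Q\epsilon^2/8}\le\epsilon/132$.

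Gaps are at most $p$, so the instances in which $\theta$ is best contribute at least $p\epsilon/12$ to the average gap. Some fixed such instance therefore has expected gap at least $p\epsilon/12$. Choosing the construction with the larger gap proves (b).

**Construction 3 and proof of (a).** If $z\le1$, then $\log(1+z)\ge z\log2$, and Construction 1 proves (a). Suppose now that $z>1$, and set

$$p=\frac{\min\{1,\Delta\}}{200},\qquad k=n+\lceil6Kp+\ell\rceil,\qquad M=\lceil k/\ell\rceil,\qquad\epsilon=\frac1{30}.$$

Here $n\le KL$, so $2\le M\le k\le Q^{1/10}$. Again $t\le9\ell$, so $\epsilon^2t\le\ell/80$.

Among $K$ rollouts, at least $6Kp+\ell$ start in $\mathcal X$ with probability at most $2^{-\ell}$. Stopping the learner when this happens ensures that it touches at most $k$ cells. It changes the expected gap by at most $p\,2^{-\ell}$.

The dataset is a uniform shuffle of $m$ rollouts of $\theta$ and $n-m$ trajectories through independent uniform cells. Under $\mu_0$, the uniform policy replaces $\theta$. It remains to bound the divergence.

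The positions of the trajectories at $\circ$ have the same law in both cases, so we condition on them. They determine the number $G\sim\mathrm{Bin}(m,p)$ of rollouts that start in $\mathcal X$. Under $\mu_0$, the other $n'=n-m+G\ge n/2$ positions hold i.i.d. uniform cells. Under $\mu_\theta$, a uniformly random $G$-subset of these positions holds cells of $\theta$ instead.

If $S$ of the $n'$ positions hold cells of $\theta$, the likelihood ratio is

$$M^G\binom SG\Big/\binom{n'}G\le(MS/n')^G.$$

Under $\mu_\theta$ we have $\mathbb E[S\mid G]=G+(n-m)/M$. Put $h=mp$, and recall that $\mathbb E[Gf(G)]=h\,\mathbb Ef(1+G')$ for $G'\sim\mathrm{Bin}(m-1,p)$. Two applications of Jensen's inequality give

$$\mathrm{KL}(\mu_\theta\|\mu_0)\le\mathbb E\Big[G\log\Big(1+\frac{2MG}n\Big)\Big]\le h\log\Big(1+\frac{2M(1+h)}n\Big).$$

Our choices imply

$$h\le\frac{\ell}{100\log(1+z)},\qquad1+h\le\min\{\ell,n\},\qquad M\le3+\frac{n+6Kp}\ell,\qquad\frac{Kp}n=\frac{Kh}{nm}\le z^2.$$

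Hence $M(1+h)/n\le4+6z^2$. Since $9+12z^2\le(1+z)^5$ for $z\ge1$,

$$\mathrm{KL}(\mu_\theta\|\mu_0)\le h\log(9+12z^2)\le5h\log(1+z)\le\ell/20.$$

By Lemma B.2, the average gap is at least $p/330-p\,2^{-\ell}\ge p/400$. Fixing $\theta$, the rewards and the positions of the $m$ rollouts gives an instance that satisfies Assumption 3.1 and has at least this gap. Dividing by $1-\gamma$ proves (a). ∎
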